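\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remarkk}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\DD}{\mathbb D}
\newcommand{\calL}{\mathcal L}
\newcommand{\calM}{\mathcal M}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\half}{\tfrac12}
\newcommand{\dett}{{\textstyle\det_2}}
\newcommand{\proof}{\noindent{\bf Proof:\ }}
\newcommand{\qed}{\hspace*{\fill}$\square$\bigskip}

\begin{document}

\title{Fr\'echet Differentiability of the Monge-Kantorovitch Transport Map on Wiener Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:}
{\small Let $(W,\mu,H)$ be an abstract Wiener space and let $T=I_W+\nabla\phi$ be the optimal transport of $\mu$ to $L\cdot\mu$ for the Cameron-Martin cost. We ask whether $T$ is differentiable along $H$ in the ordinary, pointwise sense. We prove that if $L$ and $1/L$ have moments of all orders, then $T$ is almost surely Fr\'echet differentiable along $H$, and its derivative is an invertible Hilbert-Schmidt perturbation of the identity. No smoothness or convexity of $L$ is assumed. More precisely, let $R(x,h)$ be the remainder in the second order Taylor expansion of $\phi$. If $E[L^p]<\infty$ for some $p>1$, then almost surely
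$$
\limsup_{|h|_H\to0}\frac{2R(x,h)}{|h|_H^2}\le\frac1{p-1}\,.
$$
If in addition $E[L^{p'}]<\infty$ for some $p'<0$, then the lower limit is at least $1/(p'-1)$. Both constants are attained for every value of the exponents, hence no finite set of moments ensures Fr\'echet differentiability.}

\section{Introduction}

In 1939, A. D. Alexandrov proved that a convex function on $\R^n$ has a second order Taylor expansion at almost every point \cite{Al}. An optimal map for the quadratic cost is the gradient of a convex function. It is therefore differentiable almost everywhere, however irregular the densities may be, and McCann used this fact to give a pointwise meaning to the Monge-Amp\`ere equation \cite{Mc}.

Feyel and \"Ust\"unel \cite{FU} have constructed the optimal map on an abstract Wiener space $(W,\mu,H)$ for the cost $|x-y|_H^2$. If $L$ is a probability density of finite entropy, the optimal transport of $\mu$ to $L\cdot\mu$ is $T=I_W+\nabla\phi$, where $\phi\in\DD_{2,1}$ is $1$-convex. Alexandrov's theorem applies along each finite dimensional subspace of $H$ and produces an infinite matrix $\nabla_a^2\phi(x)$. In this paper we study the following question: is this matrix really the derivative of $\nabla\phi$? In other words, do we have, for almost every $x$,
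\begin{equation}
\label{question}
\big|T(x+h)-T(x)-h-\nabla_a^2\phi(x)h\big|_H=o(|h|_H)\,,
\end{equation}
uniformly in the direction of $h\in H$?

General principles give no answer. Alexandrov's theorem has no direct extension to infinite dimensions (cf. \cite{BN,MZ,BG}), and even a function which is Lipschitz along $H$ may be Fr\'echet differentiable along $H$ only on a null set \cite{BPT}. The second order results that we know for the transport potentials concern weak derivatives. Sobolev regularity is proved in \cite{FU2} for log-concave densities, and in \cite{BK2,FN} under hypotheses of the type of finite Fisher information. Bogachev and Kolesnikov \cite{BK1} have treated non-smooth densities. They work with the absolutely continuous part of the distributional Hessian, and obtain its Hilbert-Schmidt character and a change of variables formula under entropy and boundedness hypotheses. Dimension-free Lipschitz bounds for $T$ are known when $L$ is log-concave \cite{Caf} and, by the recent work \cite{Gw}, when $\log L$ is Lipschitz. None of these results asserts (\ref{question}), and we shall see that (\ref{question}) can fail almost surely for an optimal map which is bi-Lipschitz along $H$.

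The answer is given in terms of the size of $L$ alone. Let
$$
p_+=\sup\{p\ge1:\,E[L^p]<\infty\}\,,\qquad p_-=\inf\{p\le0:\,E[L^p]<\infty\}\,,
$$
with $L^0=1$, and let
\begin{equation}
\label{remainder}
R(x,h)=\phi(x+h)-\phi(x)-(\nabla\phi(x),h)_H-\half(\nabla_a^2\phi(x)h,h)_H\,.
\end{equation}
Our main result, Theorem \ref{main}, implies that if $p_+>1$, then almost surely
$$
\frac1{p_--1}\le\liminf_{|h|_H\to0}\frac{2R(x,h)}{|h|_H^2}\le
\limsup_{|h|_H\to0}\frac{2R(x,h)}{|h|_H^2}\le\frac1{p_+-1}\,.
$$
In particular (\ref{question}) holds when $L$ and $1/L$ have all their moments. This covers every measurable density bounded from above and below, and the law of every Brownian motion with a bounded adapted drift.

Section \ref{prelim} contains the notations and the facts that we take from \cite{FU}. In Section \ref{contact} we estimate the measure of the set where a function is touched from above by a paraboloid. The method of sliding paraboloids comes from the Alexandrov-Bakelman-Pucci estimate, in the form given to it by Cabr\'e \cite{Cab} and Savin \cite{Sav}; a version for weighted manifolds is due to Wang and Zhang \cite{WZ}. For the Gaussian measure the estimate does not depend on the dimension, and the Carleman-Fredholm determinant which appears in it also controls the Hilbert-Schmidt norm of the Hessian.

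Section \ref{expansion} is the central part of the paper. We show that an exponentially integrable upper bound for the Ornstein-Uhlenbeck operator applied to a $1$-convex function gives a one-sided Taylor expansion. The difficulty is that $\calL\phi$ is only a measure, whose singular part cannot be approximated by functions. We remove most of this part by a cylindrical localization. We also use paraboloids which are almost flat in finitely many directions, so that the error involves only the coordinates of $h$ of large index.

In Section \ref{transport} we apply this result to the forward and the backward potentials and we combine the two expansions by Legendre duality. The bound for $\calL\phi$ needed here is the one used for bounded densities in Lemma 7.2 of \cite{FU}. The duality between second order difference quotients is a classical device (cf. \cite{BN}). We also treat the transport between two densities. Finally, Section \ref{sharp} shows that the constants are exact and that finite entropy gives no bound at all.

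\section{Preliminaries and notations}
\label{prelim}

Our statements involve only $\mu$ and the translations by elements of $H$. Taking the coordinates with respect to an orthonormal basis $(e_i)$ of $H$ which lies in $W^\star$ and separates the points, we may suppose that $W=\R^{\NN}$, $H=\ell^2$ and that $\mu$ is the product of standard Gaussian measures. We omit the index $H$ in norms and scalar products. Let $\pi_n$ be the projection onto the span $H_n$ of $e_1,\dots,e_n$, and let $\pi_n^\bot=I-\pi_n$, $\mu_n=\pi_n\mu$, $V_n=\sigma(\pi_n)$. We denote by $Q$ the countable set of the vectors of $\cup_nH_n$ with rational coordinates. By the Cameron-Martin theorem, an almost sure property holds at all the points of $x+Q$ for almost every $x$.

The symbols $\nabla$, $\delta$, $\calL=\delta\nabla$, $P_s=e^{-s\calL}$ and $\DD_{2,k}$ have their usual meaning, as in \cite{FU}. Let $\calS$ be the space of the smooth functions of finitely many coordinates which are bounded together with all their derivatives. Inequalities between distributions are tested on the non-negative elements of $\calS$. A positive element of $\DD_{2,-1}$ is a finite Borel measure on $W$ (cf. \cite{Sug}; on $\R^\NN$ this also follows from Kolmogorov's extension theorem). We identify a function $u$ with the measure $u\cdot\mu$.

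We call {\em weight} a diagonal operator $B$ on $H$ whose entries lie in a compact subset of $(0,\infty)$, and we put $\calL_B=\delta B\nabla$. This operator is diagonal in the basis of Hermite polynomials, with eigenvalues comparable to those of $\calL$. Hence it commutes with $P_s$, and $\calL_B^{-1}$ is bounded from the centered elements of $L^2(\mu)$ into $\DD_{2,2}$. Mehler's formula
$$
e^{-s\calL_B}u(x)=\int_Wu\left(e^{-sB}x+(I-e^{-2sB})^{1/2}y\right)d\mu(y)
$$
shows that, for a centered $u\in\calS$, the function $\calL_B^{-1}u=\int_0^\infty e^{-s\calL_B}u\,ds$ is smooth and cylindrical, with bounded derivatives of every positive order.

Let $\calM$ be the space of the $g\in\DD_{2,1}$ such that all the distributions $\partial_i\partial_jg$ are finite signed measures. It contains $\DD_{2,2}$ and it is stable under multiplication by $\calS$. We denote by $\nabla_a^2g$ the matrix of the densities of the absolutely continuous parts of these measures, and by $\|\cdot\|_2\in[0,\infty]$ the Hilbert-Schmidt norm of a matrix.

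A function $\phi\in\DD_{2,1}$ is $1$-convex if, for each $n$, it has a version such that $h\mapsto\phi(x+h)+\half|h|^2$ is almost surely convex on $H_n$. In this case $\partial_e^2\phi\ge-|e|^2$ for $e\in H_n$, hence $\phi\in\calM$ by polarization. The Alexandrov Hessian of a convex function on $\R^n$ is the density of the absolutely continuous part of its distributional Hessian (\cite{EG}, Section 6.4). Disintegrating $\mu$ along $H_n$, we get, for such a version and with the notation (\ref{remainder}),
\begin{equation}
\label{finite-alex}
R(x,h)=o(|h|^2)\quad\mbox{as }h\to0\mbox{ in }H_n\,,
\end{equation}
almost surely.

\begin{lemma}
\label{cutoff}
\begin{enumerate}
\item[i)] Let $\sigma$ be a finite positive measure, singular with respect to $\mu$, and let $\eta>0$. For every large $m$ there is $\theta\in C_c^\infty(\R^m)$ with $0\le\theta\le1$ and $\int\theta\circ\pi_m\,d\sigma<\eta$, which is equal to one on an open set of $\mu_m$-measure greater than $1-\eta$.
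\item[ii)] If $g\in\calM$, then $\partial_i\partial_jP_sg\to(\nabla_a^2g)_{ij}$ in probability as $s\to0$.
\end{enumerate}
\end{lemma}
\proof
Take a compact set $K$ with $\mu(K)=0$ and $\sigma(K^c)<\eta$. The sets $\pi_m^{-1}(\pi_mK)$ decrease to $K$, so $\mu_m(\pi_mK)<\eta$ for large $m$. It suffices to choose $\theta$ supported in the complement of the compact set $\pi_mK$.

For the second claim, write the Lebesgue decomposition $\partial_i\partial_jg=u+\sigma$ and put $v_s=e^{2s}\partial_i\partial_jP_sg-P_su$. Then $E[v_s\zeta]=\int P_s\zeta\,d\sigma$ for $\zeta\in\calS$, hence for all bounded Borel $\zeta$. If $\theta$ is associated to $|\sigma|$ as in the first part, then
$$
\limsup_{s\to0}E[|v_s|\theta]\le\lim_{s\to0}\int P_s\theta\,d|\sigma|<\eta\,.
$$
Since $\eta$ is arbitrary, $v_s\to0$ in probability. Moreover $P_su\to u$ in $L^1(\mu)$.
\qed

Let us now state what we use from \cite{FU}. Let $L$ be a probability density with $E[L\log L]<\infty$, let $\nu=L\cdot\mu$, and let $d_H$ be the Wasserstein distance for the cost $|x-y|^2$. Talagrand's inequality (\cite{Tal}; \cite{FU}, Theorem 3.1) says that $d_H^2(\mu,\nu)\le2E[L\log L]$. By Theorem 4.1 of \cite{FU}, the optimal coupling is unique and is given by $T=I_W+\nabla\phi$, where $\phi\in\DD_{2,1}$ is $1$-convex and centered. Let $L_n=E[L|V_n]$ and let $T_n=I+\nabla\phi_n$, with $E[\phi_n]=0$, be the optimal map of $\mu_n$ to $L_n\cdot\mu_n$. Let $\psi_n+\half|\cdot|^2$ be the Legendre transform of $\phi_n+\half|\cdot|^2$ on $H_n$, so that
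\begin{equation}
\label{young}
\phi_n(x)+\psi_n(y)+\half|x-y|^2\ge0\qquad(x,y\in W,\ x-y\in H)\,.
\end{equation}
The proof of the same theorem shows that $\phi_n\to\phi$ in $\DD_{2,1}$, that $\psi_n$ converges in $L^1(\nu)$ to a function $\psi$, and that
\begin{equation}
\label{young-eq}
\phi(x)+\psi(T(x))+\half|T(x)-x|^2=0\qquad\mu\mbox{-almost surely}\,.
\end{equation}

\section{Inequalities for the contact sets}
\label{contact}

Let $B$ be a weight and let $g\in\calM$. Define the contact set
$$
C_B(g)=\left\{x:\ g(x+h)\le g(x)+(\nabla g(x),h)+\half(B^{-1}h,h)\ \mbox{ for all }h\in Q\right\}
$$
and the random variables
$$
N_B(g)=\left\{\begin{array}{ll}
\min\left(1,\|B^{1/2}\nabla_a^2g\,B^{1/2}\|_2^2\right)&\mbox{on }C_B(g)\,,\\[1mm]
1&\mbox{elsewhere}\,,
\end{array}\right.
$$
$$
g^B(x)=\sup_{h\in Q}\left(g(x+h)-\half(B^{-1}h,h)\right)^+\,.
$$
Up to null sets, they do not depend on the version of $g$.

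\begin{theorem}
\label{abp}
Assume that $g\in\calM$ and $\calL_Bg\le f$, where $f\ge0$ and $E[e^f]<\infty$. Then
\begin{eqnarray}
E[N_B(g)]&\le&5\left(E[e^f]-1\right)\,,\label{abp1}\\
E[g^B]&\le&E[g^2]^{1/2}E[e^{2f}]^{1/2}\,.\label{abp2}
\end{eqnarray}
\end{theorem}
\proof
Suppose first that $g$ is a smooth Lipschitz function on $\R^m$, and write $C=C_B(g)$, $N=N_B(g)$ and $U(x)=x-B\nabla g(x)$. For any $y\in\R^m$, the function
$$
x\mapsto g(x)-\half\left(B^{-1}(x-y),x-y\right)
$$
attains its maximum, and $x$ is a maximum point if and only if $x\in C$ and $U(x)=y$. Consequently $U(C)=\R^m$, and on $C$ we have $g^B\circ U\le g^+$ and $B^{1/2}\nabla^2g\,B^{1/2}\le I$. The area formula gives, for every Borel $F\ge0$,
\begin{equation}
\label{area}
E[F]\le E[1_C\,F\circ U\,\Lambda]\,,
\end{equation}
where
$$
\Lambda=\dett\left(I-B^{1/2}\nabla^2g\,B^{1/2}\right)\exp\left\{\calL_Bg-\half|B\nabla g|^2\right\}\,.
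$$
Here $\dett(I+A)=\prod_i(1+a_i)e^{-a_i}$, the $a_i$ being the eigenvalues of $A$. We have $a-\log(1+a)\ge\frac14\min(1,a^2)$ for $a\ge-1$, so on $C$ the determinant lies between $0$ and $e^{-N/4}$. Since $e^{-z/4}\le1-z/5$ on $[0,1]$, we obtain
$$
1_C\Lambda\le(1-N/5)\,e^f\le e^f-N/5\,.
$$
The choices $F=1$ and $F=g^B$ in (\ref{area}) now give (\ref{abp1}) and (\ref{abp2}).

To pass to the limit, note that if $g_j\to g$, $\nabla g_j\to\nabla g$ and, entry by entry, $\nabla_a^2g_j\to\nabla_a^2g$ almost surely, then
\begin{equation}
\label{lsc}
N_B(g)\le\liminf_jN_B(g_j)\,,\qquad g^B\le\liminf_jg_j^B
\end{equation}
almost surely. Indeed, almost every point which belongs to infinitely many $C_B(g_j)$ belongs to $C_B(g)$.

Suppose next that $g\in\DD_{2,2}$, and let $u=\calL_Bg$. Truncate $u$ at $\pm j$, apply $P_{1/j}E[\,\cdot\,|V_j]$ and subtract the mean. We get centered functions $u_j\in\calS$ which converge to $u$ in $L^2(\mu)$. By the Jensen inequality, $\limsup_jE[e^{cu_j^+}]\le E[e^{cf}]$ for $c=1,2$. The functions $g_j=E[g]+\calL_B^{-1}u_j$ are covered by the first case, with $u_j^+$ in place of $f$, and they converge to $g$ in $\DD_{2,2}$. The inequalities for $g$ follow from (\ref{lsc}) along a subsequence and from the Fatou lemma.

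In the general case, $P_sg\in\DD_{2,2}$, $\calL_BP_sg\le P_sf$ and $E[e^{cP_sf}]\le E[e^{cf}]$. As $s\to0$, $P_sg\to g$ in $\DD_{2,1}$, and we conclude in the same way with the help of Lemma \ref{cutoff}.
\qed

\section{Construction of the second order expansion}
\label{expansion}

\begin{definition}
For $r>0$, we denote by $\calP_r$ the set of the $1$-convex functions $\phi\in\DD_{2,1}$ such that
\begin{enumerate}
\item[i)] $\calL\phi\le f$ for some $f\ge0$ with $E[e^{rf}]<\infty$,
\item[ii)] $E[e^{c|\partial_i\phi|}]<\infty$ for all $i\ge1$ and $c>0$.
\end{enumerate}
\end{definition}

A statement about all the directions of $H$ at once requires a good version of $\phi$.

\begin{lemma}
\label{version}
Every $\phi\in\calP_r$ has a Borel version such that, for almost every $x$, the function $h\mapsto\phi(x+h)+\half|h|^2$ is finite and convex on $H$, and Lipschitz on its bounded subsets.
\end{lemma}
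\proof
Apply (\ref{abp2}) with $B=\frac r2I$. We get $G\in L^1(\mu)$ such that $\phi(x+h)\le G(x)+|h|^2/r$ for all $h\in Q$, almost surely. Let $F_n$ be the continuous version of $E[\phi|V_n]$, which is a $1$-convex function of $\pi_nx$. Conditioning gives, almost surely,
$$
F_n(x+h)\le\sup_kE[G|V_k](x)+|h|^2/r<\infty
$$
for $h\in Q\cap H_n$, hence for all $h\in H$. Moreover $F_n\to\phi$ on $x+Q$ for almost every $x$. For such $x$, the convex functions $h\mapsto F_n(x+h)+\half|h|^2$ are uniformly bounded from above on each ball and are bounded at the origin. They are therefore uniformly Lipschitz on each ball, and since they converge on $Q$, they converge on all of $H$. The required version is $\lim_nF_n$ where this limit exists in $\R$, and zero elsewhere.
\qed

Two versions with this property agree on $x+H$ for almost every $x$, and from now on we always use such a version. The next lemma shows that, on a large open set, $\phi$ differs from a smooth function by a function for which the right hand side of (\ref{abp1}) is small.

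\begin{lemma}
\label{local}
Let $\phi\in\calP_r$, $\eps>0$ and $B=\beta\pi_n+t\pi_n^\bot$, where $0<t<r$ and $\beta\ge t$. There exist an open set $O\subset W$ with $\mu(O)>1-\eps$, a smooth cylindrical function $\chi$, a function $g\in\calM$ and a function $f_0\ge0$ such that
$$
g=\phi-\chi\ \mbox{ on }O\,,\qquad\calL_Bg\le f_0\,,\qquad E[e^{f_0}]\le1+\eps\,.
$$
\end{lemma}
\proof
Since $f-\calL\phi\ge0$, the distribution $\calL\phi$ is a finite measure; let $\|\calL\phi\|$ be its total variation. The distribution
$$
\calL_B\phi=t\calL\phi+(\beta-t)\sum_{i\le n}\left(x_i\partial_i\phi-\partial_i^2\phi\right)
$$
is also a finite measure, and $1$-convexity gives
\begin{equation}
\label{LB}
\calL_B\phi\le tf+(\beta-t)\sum_{i\le n}(x_i\partial_i\phi+1)\,.
\end{equation}
In particular its singular part is $-\sigma$ with $\sigma\ge0$. Fix $\eta\in(0,\eps)$. Take $m\ge n$ and $\theta$ as in Lemma \ref{cutoff}, regard $\theta$ as a function on $W$, and let $O$ be an open cylinder of measure greater than $1-\eta$ on which $\theta=1$. We denote by a bar the integration with respect to the first $m$ coordinates, and we put
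$$
g_0=\theta\phi+(1-\theta)\bar\phi\,.
$$
As $\bar\phi$ is $1$-convex, $g_0\in\calM$. As $\bar\phi$ does not depend on $\pi_mx$, we have
\begin{equation}
\label{leibniz}
\calL_Bg_0=\theta\calL_B\phi+t(1-\theta)\calL\bar\phi+(\phi-\bar\phi)\calL_B\theta-2(B\nabla\theta,\nabla\phi)\,.
\end{equation}
For $\zeta\in\calS$, $E[(\nabla\bar\phi,\nabla\zeta)]=E[(\nabla\phi,\nabla\bar\zeta)]$. Thus $\calL\bar\phi$ is the product of $\mu_m$ with the image of $\calL\phi$ under $\pi_m^\bot$. It follows that $\calL\bar\phi\le\bar f$ and that the total variation of $(1-\theta)\calL\bar\phi$ is at most $\eta\|\calL\phi\|$. The last two terms of (\ref{leibniz}) are functions. Hence the singular part of $\calL_Bg_0$ has total variation at most
$$
\eta'=\eta\left(1+t\|\calL\phi\|\right)\,.
$$

We now bound $\calL_Bg_0$ from above. On a fixed ball of $\R^m$, a convex function and its gradient are bounded by a constant times its $L^1(\mu_m)$-norm (\cite{EG}, Section 6.3). Apply this to $\phi-\bar\phi+\half|\pi_mx|^2$ as a function of $\pi_mx$, and use the Gaussian Poincar\'e inequality in $L^1(\mu_m)$. We find that, on the support of $\theta$,
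$$
|\phi-\bar\phi|+|\pi_m\nabla\phi|\le c\,Z\,,\qquad\mbox{where }\ Z=1+\overline{|\pi_m\nabla\phi|}\,.
$$
By the definition of $\calP_r$ and the Jensen inequality, $Z$ has exponential moments of all orders. The coordinates $x_1,\dots,x_m$ are bounded on the support of $\theta$, so (\ref{LB}) and (\ref{leibniz}) give
$$
\calL_Bg_0\le t\left(\theta f+(1-\theta)\bar f\right)+c'Z\,.
$$
Since $e^{rf}$ and $e^{r\bar f}$ are integrable and $t<r$, the exponential of the right hand side is integrable by the H\"older inequality. The constant $c'$ depends on $\theta$, but only this integrability will be used.

Let $u$ be the density of the absolutely continuous part of $\calL_Bg_0$. We have shown that the singular part is non-positive, so that $\calL_Bg_0\le u$, and that $E[e^u]<\infty$. The total mass of $\calL_Bg_0$ is zero, hence $E[u]\le\eta'$. Truncate $u$ at a large level, and approximate the truncation boundedly and almost surely by elements of $\calS$. The dominated convergence theorem provides $u_0\in\calS$ with
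$$
E[|u-u_0|]\le\eta\,,\qquad E\left[e^{(u-u_0)^+}\right]\le1+\eta\,.
$$
Let $\chi=\calL_B^{-1}(u_0-E[u_0])$ and $g=g_0-\chi$. Then $g=\phi-\chi$ on $O$ and
$$
\calL_Bg\le u-u_0+E[u_0]\le(u-u_0)^++\eta+\eta'=:f_0\,.
$$
Finally $E[e^{f_0}]\le(1+\eta)e^{\eta+\eta'}\le1+\eps$ if $\eta$ is small enough.
\qed

\begin{theorem}
\label{upper}
Let $\phi\in\calP_r$. For almost every $x$, the matrix $\nabla_a^2\phi(x)$ defines a Hilbert-Schmidt operator on $H$, and for every $n\ge1$
\begin{equation}
\label{upper-ineq}
\limsup_{h\in H,\ |h|\to0}\ \frac{2R(x,h)-r^{-1}|\pi_n^\bot h|^2}{|h|^2}\le0\,.
\end{equation}
\end{theorem}
\proof
Fix $B$ as in Lemma \ref{local} and $\eta>0$. Let $O$, $\chi$ and $g$ be given by that lemma. By Theorem \ref{abp}, $E[N_B(g)]\le5\eps$. If $\eps$ is small enough, the set
$$
O\cap\left\{N_B(g)<\min(1,t^2\eta^2)\right\}
$$
has measure at least $1-\eta$. Since $B\ge tI$, almost every point $x$ of this set satisfies
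$$
x\in C_B(g)\,,\qquad\|\nabla_a^2\phi(x)-\nabla^2\chi(x)\|_2\le\eta\,.
$$
In particular $\nabla_a^2\phi(x)$ is Hilbert-Schmidt. If $h\in Q$ and $|h|$ is small, then $x+h\in O$, and the contact inequality reads
$$
\phi(x+h)-\phi(x)-(\nabla\phi(x),h)\le\chi(x+h)-\chi(x)-(\nabla\chi(x),h)+\half(B^{-1}h,h)\,.
$$
By Lemma \ref{version} it extends to all small $h\in H$. The Taylor formula for $\chi$ then gives
$$
\limsup_{|h|\to0}\frac{2R(x,h)-(B^{-1}h,h)}{|h|^2}\le\eta\,.
$$
The left hand side depends neither on $\eta$ nor on $\chi$. Since $\eta$ is arbitrary, almost surely $\nabla_a^2\phi$ is Hilbert-Schmidt and this upper limit is non-positive. We have $(B^{-1}h,h)=\beta^{-1}|\pi_nh|^2+t^{-1}|\pi_n^\bot h|^2$, so it suffices to let $\beta\to\infty$ and $t\uparrow r$ along sequences.
\qed

It is convenient to express this result with difference quotients. For a fixed $x$, write $J=I_H+\nabla_a^2\phi(x)$ and
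\begin{equation}
\label{Phi}
\Phi(h)=\phi(x+h)-\phi(x)-(\nabla\phi(x),h)+\half|h|^2\,,\qquad\Phi_\la(h)=\la^{-2}\Phi(\la h)\,.
\end{equation}
Almost surely these functions are convex, continuous and non-negative. By Theorem \ref{upper}, on any given ball they are uniformly bounded for small $\la>0$. Hence the same is true of their subgradients.

\begin{corollary}
\label{blowup}
Let $\phi\in\calP_r$. For almost every $x$ the following holds. If $\la_j\to0$ with $\la_j>0$, $h\in H$, $w_j\to0$ weakly in $H$ and $|w_j|^2\to\tau$, then
$$
\half(Jh,h)\le\liminf_j\Phi_{\la_j}(h+w_j)\le\limsup_j\Phi_{\la_j}(h+w_j)\le\half(Jh,h)+\half\left(1+\tfrac1r\right)\tau\,.
$$
\end{corollary}
\proof
Put $h_j=h+w_j$. Since $J-I_H$ is compact, $(Jh_j,h_j)\to(Jh,h)+\tau$. Besides $|\pi_n^\bot h_j|^2\to|\pi_n^\bot h|^2+\tau$. The upper bound follows from (\ref{upper-ineq}) by letting $n\to\infty$.

For the lower bound, take $k\in Q$ and $0<s<1$, and write $k=sh_j+(1-s)k_j$. We use the convexity of $\Phi_{\la_j}$, the relation (\ref{finite-alex}) for $k$, and the upper bound for $k_j$. This gives
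$$
\half(Jk,k)\le s\liminf_j\Phi_{\la_j}(h_j)+\frac{(J(k-sh),k-sh)+(1+r^{-1})s^2\tau}{2(1-s)}\,.
$$
Subtract $\half(Jk,k)$, divide by $s$ and let $s\to0$. We obtain
$$
\liminf_j\Phi_{\la_j}(h_j)\ge(Jk,h)-\half(Jk,k)\,,
$$
and it remains to let $k$ tend to $h$.
\qed

\section{Differentiability of the transport map}
\label{transport}

In this section $L$ is a probability density with $p_+>1$, and $\phi$, $\psi$, $T$ are as in Section \ref{prelim}.

\begin{lemma}
\label{class}
Let $r,q>0$. If $E[L^{1+r}]<\infty$, then $\phi\in\calP_r$. If $E[L^{-q}]<\infty$, then $\psi\in\calP_q$.
\end{lemma}
\proof
We first prove the following claim. Suppose that $\gamma_n$ are $1$-convex functions on $\R^n$ which converge weakly in $\DD_{2,1}$ to $\gamma$, and that $U_n=I+\nabla\gamma_n$ maps $\mu_n$ to $\ell_n\cdot\mu_n$, with $\sup_nE[\ell_n^{1+r}]<\infty$. Then $\gamma\in\calP_r$.

Indeed, McCann's change of variables formula (\cite{Mc}, Theorem 4.4) says that
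$$
\ell_n\circ U_n\ \dett(I+\nabla_a^2\gamma_n)\exp\left\{-\calL_a\gamma_n-\half|\nabla\gamma_n|^2\right\}=1
$$
almost surely, where $\calL_a\gamma_n$ is the density of the absolutely continuous part of $\calL\gamma_n$. The determinant is at most one and the singular part of $\calL\gamma_n$ is non-positive. Therefore
$$
\calL\gamma_n\le f_n:=\log^+(\ell_n\circ U_n)\,,\qquad E[e^{rf_n}]\le1+E[\ell_n^{1+r}]\,.
$$
If $f$ is a weak cluster point of $(f_n)$ in $L^2(\mu)$, then $f\ge0$, $\calL\gamma\le f$ and, by the Mazur and Fatou lemmas, $E[e^{rf}]<\infty$. For $n\ge i$, the quantities
$$
E\left[e^{c|x_i+\partial_i\gamma_n|}\right]=E\left[\ell_ne^{c|x_i|}\right]
$$
are bounded in $n$ by the H\"older inequality. This bound and the $1$-convexity pass to the weak limit by the same two lemmas, and the claim is proved.

The assertion about $\phi$ follows with $\gamma_n=\phi_n$ and $\ell_n=L_n$. Suppose now that $E[L^{-q}]<\infty$, so that $\mu$ and $\nu$ are equivalent. Then $\psi_n$ is finite on $\R^n$, and $I+\nabla\psi_n=T_n^{-1}$ maps $\mu_n$ to $\ell_n\cdot\mu_n$ with $\ell_n=1/(L_n\circ T_n)$. We have
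$$
E[\ell_n^{1+q}]=E[L_n^{-q}]\le E[L^{-q}]\,.
$$
Being the gradient of a convex function, $T_n^{-1}$ is optimal for this pair of measures. The inequalities of Talagrand and Poincar\'e show that $\psi_n-E[\psi_n]$ is bounded in $\DD_{2,1}$. Since $\psi_n\to\psi$ in probability, the constants $E[\psi_n]$ are bounded too. Hence $\psi_n\to\psi$ weakly in $\DD_{2,1}$ and the claim applies.
\qed

We can now prove the main result, with the convention $1/(\pm\infty)=0$.

\begin{theorem}
\label{main}
Assume that $p_+>1$, and take the version of $\phi$ given by Lemma \ref{version}. For almost every $x$, the operator $\nabla_a^2\phi(x)$ is Hilbert-Schmidt and the following holds. For every sequence $h_j\to0$ in $H\setminus\{0\}$ such that $h_j/|h_j|$ converges weakly, say to $e$, we have
\begin{equation}
\label{main-ineq}
\frac{1-|e|^2}{p_--1}\le\liminf_j\frac{2R(x,h_j)}{|h_j|^2}\le\limsup_j\frac{2R(x,h_j)}{|h_j|^2}\le\frac{1-|e|^2}{p_+-1}\,.
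\end{equation}
If $p_-<0$, then $I_H+\nabla_a^2\phi(x)$ is invertible, with inverse $I_H+\nabla_a^2\psi(T(x))$. In particular, if $E[L^p]<\infty$ for every real $p$, then $R(x,h)=o(|h|^2)$ as $h\to0$ in $H$, almost surely.
\end{theorem}
\proof
Put $\la_j=|h_j|$ and $h_j/\la_j=e+w_j$. Then $w_j\to0$ weakly, $|w_j|^2\to\tau=1-|e|^2$, and
\begin{equation}
\label{translate}
\frac{2R(x,h_j)}{|h_j|^2}=2\Phi_{\la_j}(e+w_j)-(Je,e)-\tau+o(1)\,.
\end{equation}
Apply Lemma \ref{class}, Theorem \ref{upper} and Corollary \ref{blowup} along a sequence $r\uparrow p_+-1$. We get the Hilbert-Schmidt property, the upper bound in (\ref{main-ineq}), and the lower bound when $p_-=0$.

Suppose now that $0<q<-p_-$. Then $\psi\in\calP_q$, and we take its version given by Lemma \ref{version}. Along a subsequence, $\phi_n\to\phi$ and $\psi_n\to\psi$ almost surely. Since $T\mu$ is equivalent to $\mu$, almost every $x$ has the following properties, where $y=T(x)$. These convergences hold on $x+Q$ and on $y+Q$ respectively. The identity (\ref{young-eq}) holds at every point of $x+Q$. The results of Section \ref{expansion} hold for $\phi$ at $x$ and for $\psi$ at $y$. Fix such an $x$, and put $J'=I_H+\nabla_a^2\psi(y)$ and
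$$
\Psi(k)=\psi(y+k)-\psi(y)+(\nabla\phi(x),k)+\half|k|^2\,.
$$
Pass to the limit in (\ref{young}) at the point $(x+h,y+k)$ and subtract (\ref{young-eq}). We obtain
\begin{equation}
\label{fenchel}
\Phi(h)+\Psi(k)\ge(h,k)
\end{equation}
on $Q\times Q$, hence on $H\times H$ by continuity. With $h=0$ we see that $\Psi$ has a minimum at the origin. Thus $\nabla\psi(y)=-\nabla\phi(x)$, and $\Psi$ is the function associated to $\psi$ and $y$ by (\ref{Phi}).

For $h\in Q$, the identity (\ref{young-eq}) at $x+h$ gives equality in (\ref{fenchel}) with $k=T(x+h)-y\in H$. So the Legendre transform $\Psi^*$ is at most $\Phi$, with equality on $Q$. It is convex and bounded on the balls, hence continuous, and consequently $\Phi=\Psi^*$. By rescaling, $\Phi_\la$ and $\Psi_\la$ are Legendre transforms of each other.

Given $e\in H$, take $k_j\in\partial\Phi_{\la_j}(e)$, so that
$$
\Phi_{\la_j}(e)+\Psi_{\la_j}(k_j)=(e,k_j)\,.
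$$
The sequence $(k_j)$ is bounded; let $k$ be a weak cluster point. Corollary \ref{blowup}, applied to $\Phi$ and to $\Psi$ along a subsequence, gives
\begin{equation}
\label{pair}
\half(Je,e)+\half(J'k,k)\le(e,k)\,.
\end{equation}
On the other hand, rescaling (\ref{fenchel}) shows that the opposite inequality holds for every pair of vectors. Hence $(e,k)$ minimizes the difference of the two sides, so $k=Je$ and $e=J'k$. As $e$ is arbitrary and the operators are symmetric, $J'=J^{-1}$.

Finally, for $c>0$ we have
$$
\Phi_{\la_j}(e+w_j)\ge(e+w_j,k+cw_j)-\Psi_{\la_j}(k+cw_j)\,.
$$
The upper bound of Corollary \ref{blowup} for $\Psi$, together with (\ref{pair}), yields
$$
\liminf_j\Phi_{\la_j}(e+w_j)\ge\half(Je,e)+c\tau-\half\left(1+\tfrac1q\right)c^2\tau\,.
$$
Choose $c=q/(1+q)$. By (\ref{translate}), the lower limit in (\ref{main-ineq}) is at least $-\tau/(1+q)$, and we let $q\uparrow-p_-$ along a sequence. The last assertion of the theorem follows because every sequence of unit vectors has a weakly convergent subsequence.
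\qed

To speak of the derivative of $T$, we have to define it at every point $z$ of $x+H$. For $x$ as in Lemma \ref{version}, we let $T(z)-z$ be any subgradient at the origin of the continuous convex function $h\mapsto\phi(z+h)+\half|h|^2$. This is a version of $T$, and it satisfies $T(x+h)-T(x)\in\partial\Phi(h)$ for all $h\in H$, for almost every $x$. The next result holds for every choice of the subgradients.

\begin{corollary}
\label{frechet}
If $p_+>1$, then for almost every $x$ and for all $h\in H$,
$$
\lim_{\la\to0}\frac{T(x+\la h)-T(x)}{\la}=h+\nabla_a^2\phi(x)h
$$
in the norm of $H$. If $E[L^p]<\infty$ for every real $p$, then $T$ is almost surely Fr\'echet differentiable along $H$, i.e., (\ref{question}) holds, and its derivative is invertible.
\end{corollary}
\proof
It suffices to consider positive $\la_j\to0$. Let $k_j\in\partial\Phi_{\la_j}(h)$ be the difference quotients and let $v_j=k_j-Jh$. This sequence is bounded, and we may suppose that it converges weakly to $v$ and that $|v_j|$ converges. For $0<\eps<1$,
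$$
\eps(k_j,v_j)\le\Phi_{\la_j}(h+\eps v_j)-\Phi_{\la_j}(h)\,.
$$
By Corollary \ref{blowup}, the upper limit of the right hand side is at most $\eps(Jh,v)+c\eps^2$, with $c$ independent of $\eps$. Hence $\lim_j|v_j|^2\le c\eps$, and the first claim follows.

Under the second hypothesis, $\Phi(h)=\half(Jh,h)+o(|h|^2)$. If $k\in\partial\Phi(h)$ and $|e|=1$, then
$$
\eps|h|(k,e)\le\Phi(h+\eps|h|e)-\Phi(h)\le\eps|h|(Jh,e)+\half\eps^2\|J\|\,|h|^2+o(|h|^2)\,,
$$
uniformly in $e$. Thus $\limsup_{h\to0}|k-Jh|/|h|\le\eps\|J\|/2$ for every $\eps>0$.
\qed

\begin{remarkk}{\rm
On the classical Wiener space over $[0,1]$, let $\nu$ be the law of the weak solution of $dy_t=dW_t+b(t,y)dt$, $y_0=0$, where $b$ is bounded and progressively measurable. Its density is a Girsanov exponential which has moments of all real orders. Hence the optimal map of $\mu$ to $\nu$ is almost surely Fr\'echet differentiable along $H$, without any continuity of $b$.}
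\end{remarkk}

The first measure need not be Gaussian. The following result covers in particular the pairs of densities for which the Monge-Amp\`ere equation is studied in Corollary 7.1 of \cite{FU}.

\begin{corollary}
Let $K$ and $L$ be probability densities with $E[K^p+L^p]<\infty$ for every real $p$. Then the optimal map of $K\cdot\mu$ to $L\cdot\mu$ has a version which is almost surely Fr\'echet differentiable along $H$. Its derivative is an invertible Hilbert-Schmidt perturbation of $I_H$.
\end{corollary}
\proof
By Corollary 3.1 and Theorem 6.1 of \cite{FU}, this map, say $T$, exists, has a finite cost and is almost surely invertible. We have $T\mu=\ell\cdot\mu$ with $\ell\circ T=(L\circ T)/K$. For every real $a$, the Cauchy-Schwarz inequality gives
$$
E[\ell^{1+a}]=E\left[(L\circ T)^aK^{-a}\right]\le E[L^{1+2a}]^{1/2}E[K^{-1-2a}]^{1/2}<\infty\,.
$$
It is therefore enough to show that $T$ is also the optimal map of $\mu$ to $T\mu$.

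Let $\rho$ be a probability whose entropy ${\rm Ent}(\rho)$ with respect to $\mu$ is finite, and let $D$ be a set with $\rho(D^c)=\eps\in(0,1)$. Keeping the common mass of $\rho$ and $\rho(\cdot|D)$ fixed, and using the triangle and Talagrand inequalities, we get
$$
d_H^2\big(\rho,\rho(\cdot|D)\big)\le4\eps\left[{\rm Ent}\,\rho(\cdot|D)+{\rm Ent}\,\rho(\cdot|D^c)\right]\,.
$$
The right hand side tends to zero with $\eps$, because the first entropy remains bounded and $\eps\,{\rm Ent}\,\rho(\cdot|D^c)=\int_{D^c}\log\frac{d\rho}{d\mu}\,d\rho-\eps\log\eps$.

Now let $\rho_j=\mu(\cdot\,|K\ge1/j)$. Since $T$ is invertible, $T\rho_j$ is a conditioning of $T\mu$. Hence $d_H(\rho_j,\mu)\to0$ and $d_H(T\rho_j,T\mu)\to0$. The coupling $(I_W\times T)\rho_j$ is dominated by a multiple of an optimal coupling of finite cost, so it is optimal. By monotone convergence,
$$
E[|T-I_W|^2]=\lim_jd_H^2(\rho_j,T\rho_j)=d_H^2(\mu,T\mu)\,,
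$$
which completes the proof.
\qed

\section{Optimality of the constants}
\label{sharp}

The examples rest on a simple fact: a Gaussian sequence can stay eventually below a barrier while coming arbitrarily close to it. An increment of small norm then reaches a region of very small measure. The phenomenon is of the same nature as the one found in \cite{BPT} for $H$-Lipschitz functions. What matters here is that it saturates (\ref{main-ineq}).

\begin{theorem}
\label{example}
Let $p\in\R\setminus[0,1]$. There is a probability density $L$ with the following properties:
\begin{enumerate}
\item[i)] $E[L^{p'}]<\infty$ for all $p'\le p$ if $p>1$, and for all $p'\ge p$ if $p<0$.
\item[ii)] The optimal map $T$ of $\mu$ to $L\cdot\mu$ is bi-Lipschitz along $H$.
\item[iii)] For almost every $x$, there are $h_j\in Q\setminus\{0\}$ with $|h_j|\to0$ and
$$
\lim_j\frac{2R(x,h_j)}{|h_j|^2}=\frac1{p-1}\,.
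$$
\item[iv)] For any version of $T$, the set of the points where it is Fr\'echet differentiable along $H$ is negligible.
\end{enumerate}
There is also a density of finite entropy for which iii) holds with the limit $+\infty$.
\end{theorem}
\proof
Put $M=1/(p-1)$, so that $M>-1$ and $M\ne0$. For $j\ge3$ and $z\in\R$, let
$$
b_j=\sqrt{2\log j+4\log\log j}\,,\qquad\xi_j(z)=M\min\left((z-b_j)^+,1\right)\,,
$$
and let $\xi_1=\xi_2=0$. Define $T(x)=(x_j+\xi_j(x_j))_{j\ge1}$. Each coordinate map is increasing, with slopes $1$ and $1+M$, so $T$ is bi-Lipschitz along $H$. The $j$-th coordinate map sends $\mu_1$ to $\ell_j\cdot\mu_1$, where
$$
\ell_j(z+\xi_j(z))=\frac1{1+\xi_j'(z)}\exp\left\{z\xi_j(z)+\half\xi_j(z)^2\right\}\,.
$$
The exponents in i) are exactly the numbers $p'=1+a$ with $aM\le1$. For such an $a$, and for $z=b_j+s$ with $s\ge0$, we have
$$
az\xi_j(z)-\half z^2\le b_js+s-\half(b_j+s)^2=-\half b_j^2+s-\half s^2\,.
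$$
Consequently, with a constant $c$ depending only on $a$ and $M$,
$$
\int\ell_j^{1+a}d\mu_1=\int\ell_j(z+\xi_j(z))^a\,d\mu_1(z)\le1+c\,e^{-b_j^2/2}=1+\frac c{j\log^2j}\,.
$$
Some $a>0$ is always admissible. Hence the martingale $\prod_{j\le n}\ell_j(x_j)$ is uniformly integrable, and its limit $L$ is the density of $T\mu$. The Fatou lemma gives i). The cost of any coupling of $\mu$ and $T\mu$ is at least the sum of the one dimensional optimal costs, and $T$ attains this sum. Thus $T$ is the optimal map. Up to a constant, its potential is
$$
\phi(x)=\sum_j\int_0^{x_j}\xi_j(z)\,dz\,.
$$

We have $\sum_j\mu(x_j\ge b_j)\le\sum_je^{-b_j^2/2}<\infty$. On the other hand, for each $\eps>0$ and for large $j$,
$$
\mu(x_j>b_j-\eps)\ge c_\eps\,b_j^{-1}e^{-b_j^2/2+\eps b_j}\ge1/j\,.
$$
By the Borel-Cantelli lemmas, for almost every $x$ there is a subsequence of indices along which $d_j=b_j-x_j$ is positive and tends to zero. For these indices, $\partial_j\phi(x)=0$ and $(\nabla_a^2\phi(x))_{jj}=0$. Choose positive rationals $\la_j\to0$ with $d_j/\la_j\to0$, and let $h_j=\la_je_j$. For large $j$ in the subsequence,
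$$
2R(x,h_j)=M(\la_j-d_j)^2\,,\qquad T(x+h_j)-T(x)-h_j=M(\la_j-d_j)e_j\,.
$$
The first identity proves iii). A Fr\'echet derivative of $T$ at $x$ would have to fix each of these vectors $e_j$, and this contradicts the second identity. The argument uses only the values of $T$ on $x+Q$, so it applies to every version, and iv) follows.

For the last assertion, replace $M$ by $b_j$ in the definition of $\xi_j$. Since $\xi_j'\ge0$ and $b_j\ge1$,
$$
\int\ell_j\log\ell_j\,d\mu_1\le e^{-b_j^2/2}\int_0^\infty\left((b_j+s)b_js+\half b_j^2s^2\right)e^{-b_js}ds\le4e^{-b_j^2/2}\,.
$$
Hence the product measure $T\mu$ has finite entropy. With the same increments, $2R(x,h_j)/|h_j|^2=b_j(1-d_j/\la_j)^2$ tends to infinity.
\qed

\begin{remarkk}{\rm
Using one value of $M$ for the even coordinates and another for the odd ones, we obtain, for any $-\infty<p_-<0$ and $1<p_+<\infty$, a single density with these exponents for which both bounds of (\ref{main-ineq}) are attained almost surely, with $e=0$.}
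\end{remarkk}

\end{document}
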